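# How far the Ng–Qi–Zhou method can be accelerated by linear combinations: a lower bound for essentially positive tensors

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Zhang and Qi proved that the Ng–Qi–Zhou method brings the Collatz gap of an essentially positive tensor below $\varepsilon\overline R$ in $O(\kappa\log(1/\varepsilon))$ steps. Here $\overline R$ is the largest row sum and $\kappa=\overline R/\min_{i,j}a_{ij\ldots j}$. We consider all methods that start from the all-ones vector and take arbitrary linear combinations of the computed products in the variable $x^{[m-1]}$, with coefficients that may depend on the tensor. For every order $m\ge2$, large $\kappa$ and $\varepsilon\le\kappa^{-2}$, we construct a tensor on which every such method needs
$$\Omega\!\left(\frac{\kappa}{\log^3\bigl(2+\kappa/\log(1/\varepsilon)\bigr)}\right)$$
products. Within this class of methods, the bound is sharp up to a constant for $m=2$, and up to a factor $O((\log\log(1/\varepsilon))^2)$ for every $m$.

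KEY WORDS: essentially positive tensor; largest eigenvalue; acceleration; lower bound; Krylov subspace

## 1. INTRODUCTION

Let $\mathcal A=(a_{i_1\cdots i_m})$ be a nonnegative tensor of order $m\ge2$ and dimension $n$. Its eigenpairs are the solutions, with $x\ne0$, of $\mathcal Ax^{m-1}=\lambda x^{[m-1]}$, where
$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\ldots,i_m}a_{ii_2\ldots i_m}x_{i_2}\cdots x_{i_m},\qquad x^{[\alpha]}=(x_i^\alpha)_i .$$
Put
$$\beta=\min_{i,j}a_{ij\ldots j},\qquad \overline R=\max_i\sum_{i_2,\ldots,i_m}a_{ii_2\ldots i_m}.$$
The tensor is *essentially positive* if $\beta>0$. For positive $z$, which stands for $x^{[m-1]}$, define
$$G(z)=\mathcal A\bigl(z^{[1/(m-1)]}\bigr)^{m-1},\qquad \operatorname{gap}(z)=\max_i\frac{G_i(z)}{z_i}-\min_i\frac{G_i(z)}{z_i}.$$

The method of Ng, Qi and Zhou [2] iterates $G$ until the gap is small. Zhang and Qi [1] started it at the all-ones vector $\mathbf 1$ and showed that the gap contracts by the factor $1-\beta/\overline R$. So if $\overline R/\beta\le\kappa$, a gap below $\varepsilon\overline R$ is reached in $O(\kappa L)$ steps, where $L=\log(1/\varepsilon)$. Later papers proved linear convergence under weaker positivity assumptions [5–8] and studied shifts and extrapolation [4, 9]. I know of no lower bound in terms of $\kappa$ for accelerated versions of the method. For symmetric matrices, Chebyshev acceleration replaces $\kappa$ by $\sqrt\kappa$, and one may ask whether a similar gain is always available.

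Lower bounds for neighbouring problems do not decide this. Goyal and Grand-Clément [10] showed that span methods cannot accelerate value iteration while the number of steps is below the number of states. In our class the dimension is at most $\kappa$, and large dimension itself speeds up convergence. For instance, the standard hard example, a directed path of $n$ states with weights $1-L/n$, corresponds to $\kappa$ of order $n^2/L$ and gives only $\sqrt{\kappa L}$. The sharp bounds of Dereziński, Epperly and Meyer [11] and of Chen et al. [12] cover more general algorithms for linear systems, and [12] treats spectra in a sector. Their matrices, however, are not required to be nonnegative.

In this paper we answer the question for *span methods*, defined in Section 3. Let $K_m(\kappa,\varepsilon)$ be the worst-case number of evaluations of $G$ needed by the best such method, and put
$$\Psi=\Psi(\kappa,L)=\frac{\kappa}{\log^3(2+\kappa/L)} .$$
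For large $\kappa$ and $0<\varepsilon\le\kappa^{-2}$ we prove, with absolute constants,
$$c\Psi\le K_2(\kappa,\varepsilon)\le C\Psi,\qquad c\Psi\le K_m(\kappa,\varepsilon)\le\min\{\kappa,\;C\Psi\log^2L\}. \tag{1}$$
Thus no power of $\kappa$ can be saved. When $\varepsilon$ is a fixed power of $1/\kappa$, the true cost is $\kappa/(\log\kappa)^{3+o(1)}$. The exponent 3 is explained by a trace inequality for inverse M-matrices (Theorem 5.1), which appears to be new.

The bounds concern span methods and the Collatz stopping rule. With access to the entries, for example, the matrix problem has nearly linear time algorithms [13].

Section 2 fixes notation, and Section 3 describes the methods. Section 4 contains the lower bound. Section 5 proves the trace inequality. Sections 6 and 7 deduce sharpness for matrices and for tensors.

## 2. PRELIMINARIES

The letters $c,C$ denote positive absolute constants, which may change between occurrences. Vector inequalities, products and functions are entrywise. In statements about $K_m$, we assume that $\kappa$ exceeds an absolute constant and $0<\varepsilon\le\kappa^{-2}$, so that $L\ge2\log\kappa$. Changing $\kappa$ or $L$ by a constant factor changes $\Psi$ by at most a constant factor.

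**Theorem 2.1** ([3]; [1, Theorem 4.2])
Let $\mathcal A$ be essentially positive, with largest eigenvalue $\lambda_0$. Then $G(u)=\lambda_0u$ for some $u>0$, and
$$\min_i G_i(z)/z_i\le\lambda_0\le\max_iG_i(z)/z_i\quad\text{for all }z>0.$$
The gaps of the iterates $G^k(\mathbf 1)$ tend to zero.

In particular $n\beta\le\lambda_0\le\overline R$, so $n\le\overline R/\beta$.

For the upper bounds we scale $\mathcal A$ so that $\lambda_0=1$, and scale $u$ so that $\beta\mathbf 1^Tu=1$. Let $H(z)=G(z)-\beta(\mathbf 1^Tz)\mathbf 1$. This is the map of the nonnegative tensor obtained by subtracting $\beta$ from each $a_{ij\ldots j}$. If $\overline R/\beta\le\kappa$, then
$$u=\mathbf 1+H(u),\qquad \mathbf 1^Tu\le\kappa,\qquad\overline R\ge1. \tag{2}$$
Since $G$ is monotone and homogeneous,
$$|z-u|\le\delta u,\quad 0<\delta\le\tfrac12\quad\Longrightarrow\quad\operatorname{gap}(z)\le \frac{4\delta}{1-\delta^2}<6\delta. \tag{3}$$

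## 3. ALGORITHMS

**Algorithm 3.1** (span method)

*Step 0.* Set $z_0=\mathbf 1$ and $k=0$.

*Step 1.* If $\operatorname{gap}(z_k)<\varepsilon\overline R$, stop.

*Step 2.* Choose any positive vector $z_{k+1}\in\operatorname{span}\{\mathbf 1,G(z_0),\ldots,G(z_k)\}$. Increase $k$ by one and return to Step 1.

The choice in Step 2 may depend on $\mathcal A$ in any way. The scheme includes the method of [1, 2] and shifted iterations with arbitrary shifts. It also includes momentum and Anderson mixing in the variable $z$, provided their iterates are positive. It excludes preconditioning and, for $m\ge3$, linear extrapolation in the variable $x$.

For a given tensor, take the smallest stopping index over all possible runs. Define $K_m(\kappa,\varepsilon)$ as the supremum of this index over essentially positive tensors of order $m$ and any dimension with $\overline R/\beta\le\kappa$.

**Proposition 3.1**
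$K_m(\kappa,\varepsilon)\le\kappa$.

*Proof*
Whenever possible, evaluate $G$ at a point that enlarges the span. After at most $n-1<\kappa$ evaluations, $G$ maps the positive vectors of the span into the span. The span then contains every $G^k(\mathbf 1)$, and Theorem 2.1 applies. □

## 4. LOWER BOUND

We place eigenvalues on a curve with a corner slightly smaller than a straight angle, and realize each one by a short directed cycle. Cycles are the extremal matrices in the sector theorem of Dmitriev and Dynkin [14]. Part (i) below is a discretized Bernstein–Walsh inequality (see [19]).

**Lemma 4.1**
Let $\ell\ge8$ and $k\ge20\ell$ be integers, and let $t=\max\{e^{-\ell},10/k\}$. There are $40k$ numbers
$$s_j=\delta_j+h_j(1-\omega_j),\qquad\omega_j=e^{\pm2\pi\mathrm i/\ell_j},$$
with integers $4\le\ell_j\le\ell$, $0<\delta_j\le3$ and $0\le h_j\le7$, such that

(i) $|p(0)|\le2e^{110kt}\max_j|p(s_j)|$ for all polynomials $p$ of degree at most $k$;

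(ii) $\sum_j1/\delta_j\le Ck\ell^2$.

*Proof*
Put $\eta=4/\ell$. Then $t\le1/(2\ell)$ and $t^{-\eta}\le e^4$. For $|w|\ge1$ let $\sigma(w)=-w(1-1/w)^{1+\eta}$. We have
$$|\sigma'(w)|=|1-1/w|^\eta\,|1+\eta/w|\le3,$$
$$\sigma(e^{\mathrm i\phi})=\bigl(2\sin\tfrac\phi2\bigr)^{1+\eta}e^{-\mathrm i(1-\eta)(\pi-\phi)/2}\qquad(0\le\phi\le2\pi).$$
The second formula traces a Jordan curve counterclockwise. By the argument principle, $\sigma$ maps $|w|>1$ conformally onto its exterior.

Take equally spaced angles $\phi_j\in(-\pi,\pi]$, $1\le j\le40k$. Set $r=1+1/k$ and $s_j=t+\sigma(re^{\mathrm i\phi_j})$.

Let $F(w)=p(t+\sigma(w))$, and let $\mathcal M(\rho)$ be the maximum of $|F|$ on $|w|=\rho$. The maximum principle, applied to $p$ and to $F(w)/w^k$, shows that $\mathcal M(\rho)$ is nondecreasing and $\mathcal M(\rho)/\rho^k$ is nonincreasing. Hence $|F|\le e\mathcal M(r)$ on $1\le|w|\le1+2/k$. Cauchy's estimate gives $|F'|\le ek\mathcal M(r)$ on $|w|=r$. Every point of this circle is within arc length $2\pi/(40k)$ of a node, so $\mathcal M(r)\le2\max_j|p(s_j)|$.

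The equation $\sigma(w_*)=-t$ has a solution $w_*\in(1,2]$, and
$$w_*-1=(tw_*^\eta)^{1/(1+\eta)}\le2t^{1-\eta}\le110t.$$
Thus $|p(0)|\le w_*^k\mathcal M(1)\le e^{110kt}\mathcal M(r)$, which proves (i).

Write $\sigma_j=\sigma(e^{\mathrm i\phi_j})$ and $\psi_j=\eta\pi/2+(1-\eta)|\phi_j|/2$. Then $\sigma_j$ has argument $\pm(\pi/2-\psi_j)$, and
$$2\pi/\ell\le\psi_j\le\pi/2,\qquad|\sigma_j|\le3\psi_j,\qquad|s_j-t-\sigma_j|\le3/k.$$
Define
$$\ell_j=\lceil2\pi/\psi_j\rceil,\qquad h_j=\frac{|\operatorname{Im}s_j|}{\sin(2\pi/\ell_j)},\qquad\delta_j=\operatorname{Re}s_j-\tan(\pi/\ell_j)\,|\operatorname{Im}s_j| .$$
With the appropriate sign in $\omega_j$, this gives the stated form of $s_j$, and $4\le\ell_j\le\ell$. Since $\ell_j\psi_j<8$, we have $h_j\le|s_j|\ell_j/4\le25/4$. Also $\delta_j\le|s_j|\le3$, and
$$\delta_j\ge t-\frac{3\sqrt2}{k}+|\sigma_j|\sin\Bigl(\psi_j-\frac\pi{\ell_j}\Bigr)\ge\frac t2+\frac{2|\sigma_j|}{\ell}.$$
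From $t^\eta\ge e^{-4}$ we get $t+|\sigma_j|\ge c(t+|\phi_j|)$. Therefore
$$\sum_j\frac1{\delta_j}\le C\ell\Bigl(\frac1t+k\log\frac1t\Bigr)\le Ck\ell^2.\qquad\square$$

**Proposition 4.1**
There is an absolute constant $C_0\ge1$ with the following property. For $\ell,k,t$ as in Lemma 4.1 and every $m\ge2$, some essentially positive tensor of order $m$ has $\overline R/\beta\le C_0k\ell^3$, and every run of Algorithm 3.1 on it satisfies
$$\operatorname{gap}(z_q)\ge\tfrac14\beta e^{-110kt}\qquad(q<k).$$

*Proof*
Let $\Pi_j$ be the cyclic permutation matrix of size $\ell_j$, and let $D_j=\operatorname{diag}(2,1,\ldots,1)$. Set
$$M=\bigoplus_j\bigl((\delta_j+h_j)I-h_jD_j^{-1}\Pi_jD_j\bigr),\qquad u=M^{-1}\mathbf 1,\qquad\beta=\frac1{\mathbf 1^Tu},$$
$$A=10I-M+\beta\mathbf 1\mathbf 1^T.$$
On block $j$ we have $0<u_i\le2/\delta_j$. The matrix $10I-M$ is nonnegative, has a zero entry, and has row sums at most 17. So $\beta$ is the smallest entry of $A$, and $Au=10u$.

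Let $a_{ij\ldots j}=A_{ij}$, with all other entries of $\mathcal A$ zero. Then $G(z)=Az$ and $\lambda_0=10$. Hence $\overline R\le17+n\beta\le27$, and
$$\overline R/\beta\le54\,\ell\sum_j1/\delta_j\le C_0k\ell^3 .$$

By induction, $z_q$ lies in the span of $\mathbf 1,M\mathbf 1,\ldots,M^q\mathbf 1$. Rescale it so that $\beta\mathbf 1^Tz_q=1$. Then
$$Az_q-10z_q=\mathbf 1-Mz_q=p(M)\mathbf 1,\qquad p(0)=1,\quad\deg p\le k.$$
Theorem 2.1 gives $|Az_q-10z_q|\le\operatorname{gap}(z_q)\,z_q$. Summing over the coordinates, $\|p(M)\mathbf 1\|_1\le\operatorname{gap}(z_q)/\beta$.

Let $c_j^T$ be the left eigenvector of $\Pi_j$ for $\omega_j$ with first entry 1. Then $y_j^T=c_j^TD_j$, extended by zeros, satisfies
$$y_j^TM=s_jy_j^T,\qquad y_j^T\mathbf 1=1,\qquad\|y_j\|_\infty=2.$$
Thus $|p(s_j)|\le2\operatorname{gap}(z_q)/\beta$ for all $j$. Lemma 4.1(i) finishes the proof. □

**Theorem 4.1**
For every $m\ge2$, large $\kappa$ and $0<\varepsilon\le\kappa^{-2}$, we have $K_m(\kappa,\varepsilon)\ge c\Psi$.

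*Proof*
Take $\ell=8+\lceil\log(2+\kappa/L)\rceil$ and $k=\lfloor\kappa/(C_0\ell^3)\rfloor$. For large $\kappa$ we have $k\ge20\ell$, $k\ge c\Psi$, and
$$110kt\le\max\{110\kappa e^{-\ell},\,1100\}\le L/4.$$
Proposition 4.1 then gives $\operatorname{gap}(z_q)\ge\varepsilon^{1/4}\overline R/(4\kappa)\ge\varepsilon\overline R$ for all $q<k$. □

## 5. A TRACE INEQUALITY

We now show that nonnegativity rules out any substantially harder matrix. Let $B\ge0$ be a matrix of spectral radius less than 1, and put
$$M=I-B,\qquad N=M^{-1},\qquad u=N\mathbf 1,\qquad v=N^T\mathbf 1,\qquad\nu=\mathbf 1^TN\mathbf 1 .$$
Then $1\le u_i,v_i\le\nu$ and $n\le\nu$.

Give $\mathbb C^n$ the inner product $\sum_i(v_i/u_i)x_i\bar y_i$; diagonal scalings of this kind are also used in [13]. Adjoints, the operator norm $\|\cdot\|$ and the trace norm $\|\cdot\|_{\rm tr}$ refer to this product. Write $N=\operatorname{Re}N+\mathrm i\operatorname{Im}N$ with self-adjoint parts, and let $X_-\succeq0$ be the negative part of a self-adjoint operator $X$. Traces of negative parts are a standard way to control nonreal eigenvalues (compare [16]). The point of this section is the cubic dependence on the angle.

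**Lemma 5.1**
Let $y_0,\ldots,y_r=y_0$ be complex numbers with $y_{t+1}-y_t=a_t+b_t$. Divide the steps into consecutive blocks. For a block $\gamma$, let $y(\gamma)$ be its initial value, $a(\gamma)$ the sum of its $a_t$, and $a^*(\gamma)$ the largest modulus of a partial sum of its $a_t$. With $\alpha=\sum_\gamma a^*(\gamma)$ and $V=\sum_t|y_t||b_t|$,
$$\Bigl|\sum_\gamma\overline{y(\gamma)}\,a(\gamma)\Bigr|\le7\alpha^2+4V .$$

*Proof*
Let $Y=\max_t|y_t|$. The left side is at most $Y\alpha$, so assume $Y>\alpha$. Every sum $a_0+\cdots+a_t$ has modulus at most $\alpha$.

Suppose that all $|y_t|\ge Y/2$. Then $\sum|b_t|\le2V/Y$, so $|\sum a_t|\le2V/Y$ and $|y_t-y_0|\le\alpha+2V/Y$. Writing $y(\gamma)=y_0+(y(\gamma)-y_0)$ bounds the left side by $2V+(\alpha+2V/Y)\alpha\le\alpha^2+4V$.

Otherwise, start where $|y_t|=Y$ and move forward cyclically until the modulus first falls below $Y/2$. This gives $Y/2\le3\alpha+2V/Y$. Hence $Y\le6\alpha+2\sqrt V$ and $Y\alpha\le7\alpha^2+V$. □

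**Theorem 5.1**
For every $\theta>0$,
$$\operatorname{tr}(\operatorname{Re}N\pm\theta\operatorname{Im}N)_-\le C\theta^3\nu .$$
Moreover, $\|B\|\le1$, $\operatorname{Re}N\succeq\frac12I$ and $\|N\|_{\rm tr}\le C\nu$.

*Proof*
*A Markov chain.* On $\{0,1,\ldots,n\}$ define, for $i,j\ge1$,
$$P_{ij}=B_{ij}u_j/u_i,\qquad P_{i0}=1/u_i,\qquad P_{0j}=u_j/\nu,\qquad P_{00}=0.$$
This chain is irreducible, with stationary measure $\pi_i=u_iv_i$, $\pi_0=\nu$. The substitution $x_i=u_if_i$, $f_0=0$, turns our inner product into that of $\ell^2(\pi)$. It turns $M$ into the operator $(\Delta f)_i=f_i-\sum_jP_{ij}f_j$, $i\ge1$.

Jensen's inequality gives $\|B\|\le1$, which is equivalent to $\operatorname{Re}N\succeq\frac12I$. Also
$$\mathcal E(f):=\operatorname{Re}\langle\Delta f,f\rangle=\frac12\sum_{i,j\ge0}\pi_iP_{ij}|f_i-f_j|^2\ge\frac12\sum_{i\ge1}\frac{\pi_i|f_i|^2}{u_i}. \tag{4}$$

Fix $x>0$, and let $d(x)$ be the number of eigenvalues of $\operatorname{Re}N\pm\theta\operatorname{Im}N$ below $-x$. Applying $N$ to the corresponding spectral subspace gives a space $\mathcal W$ of dimension $d(x)$ such that
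$$\mathcal E(f)+x\|\Delta f\|^2<\theta|\langle\Delta f,f\rangle|\qquad(0\ne f\in\mathcal W). \tag{5}$$
Let $S=\{i\ge1:u_i>x/(50\theta^2)\}$ and $F=\{1,\ldots,n\}\setminus S$. Put $V(f)=\sum_{i\in F}\pi_i|f_i||(\Delta f)_i|$. By (4) and the Cauchy–Schwarz inequality,
$$5\theta V(f)\le\tfrac12\bigl(\mathcal E(f)+x\|\Delta f\|^2\bigr). \tag{6}$$

We claim that
$$d(x)\le896\,\theta|S|. \tag{7}$$
By (5) and (6), no nonzero $f\in\mathcal W$ vanishes on $S$, so $d(x)\le|S|$. We may therefore assume that $q:=448\theta\le1$.

*Excursions.* An excursion is a path $\gamma=(i_0,\ldots,i_r)$, $r\ge1$, with endpoints in $S\cup\{0\}$ and interior in $F$. Give it the weight $w(\gamma)=\pi_{i_0}\prod_tP_{i_ti_{t+1}}$. By stationarity, the weighted number of steps $i\to j$ in all excursions is $\pi_iP_{ij}$. The excursions starting at $i\in S\cup\{0\}$ have total weight $\pi_i$, as do those ending there.

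Split the increment of $f$ at a step from $i$ as $a+b$, where $b=-(\Delta f)_i$ if $i\in F$, and $b=0$ otherwise. After the first step of an excursion, the terms $a$ are martingale differences. In the notation of Lemma 5.1, optional stopping and Doob's $L^2$ inequality give
$$\sum_\gamma w(\gamma)\overline{f_{i_0}}\,a(\gamma)=-\sum_{i\in S}\pi_i\overline{f_i}(\Delta f)_i,\qquad\sum_\gamma w(\gamma)a^*(\gamma)^2\le8\mathcal E(f). \tag{8}$$
The weighted sum of $|f_i||b|$ over all steps is $V(f)$.

*Cycles.* The total weights of the excursions from $i$ to $j$ form a circulation on $S\cup\{0\}$. Decompose it into simple cycles, with loops allowed (see [20]). Replace each edge of each cycle by an independent excursion with those endpoints, chosen with probability proportional to $w$. This gives a finite measure $\mathfrak m$ on closed chains of excursions. The excursions in one chain have distinct starting states, and each $\gamma$ occurs with total weight $w(\gamma)$.

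For $Z\subset S$, cut each chain at the states of $Z\cup\{0\}$. A chain that meets none of them is a single piece. Define
$$Q_Z(f)=\int\sum_{\text{pieces}}\Bigl(\sum_{\gamma\in\text{piece}}a^*(\gamma)\Bigr)^2d\mathfrak m .$$
This is a convex function of $f$. If $f$ vanishes on $Z$, it has equal values at the two ends of each piece. Lemma 5.1 and (8) then give
$$|\langle\Delta f,f\rangle|\le7Q_Z(f)+5V(f).$$
Together with (5) and (6), this yields
$$\mathcal E(f)\le14\theta\,Q_Z(f)\quad\text{on }\mathcal W_Z:=\{f\in\mathcal W:f|_Z=0\}. \tag{9}$$

*Averaging.* Put each state of $S$ into $Z$ independently with probability $q$. The piece containing a given excursion then has at most $2/q$ excursions on average. By Cauchy–Schwarz and (8), $\mathbb E_ZQ_Z(f)\le16\mathcal E(f)/q$ for each fixed $f$.

Let $\xi$ and $\xi_Z$ be standard complex Gaussian vectors in $\mathcal W$ and $\mathcal W_Z$, with respect to the positive definite form $\mathcal E$. In law, $\xi$ is $\xi_Z$ plus an independent centred vector. By (9) and Jensen's inequality,
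$$d(x)-|Z|\le\dim\mathcal W_Z\le14\theta\,\mathbb EQ_Z(\xi_Z)\le14\theta\,\mathbb EQ_Z(\xi).$$
Averaging over $Z$ gives $d(x)-q|S|\le224\theta\,d(x)/q=d(x)/2$. This proves (7).

Finally, integration over $x$ gives
$$\operatorname{tr}(\operatorname{Re}N\pm\theta\operatorname{Im}N)_-=\int_0^\infty d(x)\,dx\le896\cdot50\,\theta^3\sum_iu_i=C\theta^3\nu .$$
For $\theta=1$, both operators $\operatorname{Re}N\pm\operatorname{Im}N$ have trace $\operatorname{tr}N\le\nu$. Hence both have trace norm at most $C\nu$, and $\|N\|_{\rm tr}\le C\nu$. □

## 6. SHARPNESS FOR MATRICES

Keep the notation of Section 5, and assume $\nu\le\kappa$ with $\kappa$ large. We treat the resolvent as a meromorphic function, an approach to Krylov methods developed by Nevanlinna [15]. The standard facts about superharmonic functions used below are in [19].

For $0<\theta\le\pi/6$ let $\mathbb H_\theta=\{\zeta:\operatorname{Re}(e^{-\mathrm i\theta}\zeta)>0\}$. This half-plane contains the positive imaginary axis.

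**Lemma 6.1**
There is a rational function $D_\theta$ such that, on $\mathbb H_\theta$,
$$|D_\theta|\le1,\qquad\|D_\theta(\zeta)(I+\zeta N)^{-1}\|\le C\kappa^2 .$$
Moreover, for $0<r'<r$,
$$\int_{r'}^r-\log|D_\theta(\mathrm iy)|\,\frac{dy}{y^2}\le C(\theta^3\kappa+1)\Bigl(1+\theta\log\frac r{r'}\Bigr). \tag{10}$$

*Proof*
Put $w=e^{\mathrm i\theta}/\zeta$, $T=e^{\mathrm i\theta}N$ and $Y=(\operatorname{Re}T)_-+I/\kappa$. Theorem 5.1 gives $\operatorname{tr}Y\le C\theta^3\kappa+1$.

For $\operatorname{Re}w\ge0$, the operator $X=Y^{-1/2}(w+T+Y)Y^{-1/2}$ has positive real part. So $(X+I)^{-1}$ and $\Theta=(X-I)(X+I)^{-1}$ are contractions. Define
$$D_\theta(\zeta)=D(w)=\det\Theta=\frac{\det(w+T)}{\det(w+T+2Y)} .$$
Considering singular values, we get $|D|\le1$ and $\|D\Theta^{-1}\|\le1$. Since
$$(w+T)^{-1}=Y^{-1/2}(X+I)^{-1}\Theta^{-1}Y^{-1/2},$$
it follows that $\|D(w+T)^{-1}\|\le\kappa$. The identity $(I+\zeta N)^{-1}=I-T(w+T)^{-1}$ proves the norm bound.

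Let $a$ run over the zeros of $D$ in $\operatorname{Re}w>0$, and put $h(x)=-\log|D(\mathrm ix)|\ge0$. The Poisson–Jensen formula gives
$$-\log|D(w)|=\sum_a\frac12\log\Bigl(1+\frac{4\operatorname{Re}a\operatorname{Re}w}{|w-a|^2}\Bigr)+\frac1\pi\int\frac{\operatorname{Re}w}{|w-\mathrm ix|^2}\,h(x)\,dx .$$
Since $D(w)=1-2\operatorname{tr}Y/w+O(w^{-2})$, letting $w\to+\infty$ shows that
$$2\sum_a\operatorname{Re}a+\frac1\pi\int h=2\operatorname{tr}Y. \tag{11}$$

The left side of (10) is the integral of $-\log|D|$, with respect to arc length, over the segment $w=se^{\mathrm i(\theta-\pi/2)}$, $1/r\le s\le1/r'$. Over this segment,
$$\int\frac{\operatorname{Re}w}{|w-\mathrm ix|^2}\,ds\le2\pi+4\theta\log\frac r{r'} .$$
Indeed, the integrand is at most $4\theta/s$ when $s\ge2|x|$. For smaller $s$, use $\operatorname{Re}w\le2|x|\sin\theta$ and the fact that $\mathrm ix$ has distance $|x|\sin\theta$ from the line containing the segment.

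Now consider a zero $a=\xi+\mathrm ix$. Where $\operatorname{Re}w\ge2\xi$, its term is at most $8\xi\operatorname{Re}w/|w-\mathrm ix|^2$. Elsewhere its term is at most $\frac12\log(1+8\xi^2/|w-a|^2)$, whose integral over any line is at most $\sqrt8\pi\xi$. Summing these bounds and using (11) proves (10). □

**Theorem 6.1**
Let $B\ge0$ have spectral radius less than 1, and suppose that $\mathbf 1^T(I-B)^{-1}\mathbf 1\le\kappa$, with $\kappa$ large. For every $L\ge\log\kappa$ there is a real polynomial $p$ such that
$$p(0)=1,\qquad\deg p\le C\Psi(\kappa,L),\qquad|p(I-B)\mathbf 1|\le e^{-L}\mathbf 1 .$$

*Proof*
Let $k$ exceed a sufficiently large absolute constant. Let $E\le1$ be the minimum of $\|p(M)\|$ over $\deg p\le k$, $p(0)=1$. Real coefficients suffice, because $M$ is real. We show that, if $E>0$,
$$\Lambda:=\log(C_1\kappa^2/E)\ge\kappa\exp\bigl(-C_2(\kappa/k)^{1/3}\bigr) \tag{12}$$
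for suitable absolute constants $C_1,C_2$.

By the Hahn–Banach theorem, there is a linear functional $\varphi$ of norm $1/E$ with $\varphi(I)=1$ and $\varphi(M^j)=0$ for $1\le j\le k$. The rational function
$$g(\zeta)=\varphi\bigl((I+\zeta N)^{-1}\bigr)=\varphi\bigl(M(M+\zeta)^{-1}\bigr)$$
has $g(0)=1$ and a zero of order at least $k+1$ at infinity.

Put $U=\Lambda-\log|g|$. Since $\operatorname{Re}N\succeq\frac12I$, we have $\|(I+\zeta N)^{-1}\|\le1+2\|N\|$ for $\operatorname{Re}\zeta\ge0$. For large $C_1$, therefore, $U$ is nonnegative and superharmonic in the right half-plane. By Lemma 6.1, $U-\log|D_\theta|$ is nonnegative and superharmonic in $\mathbb H_\theta$.

Say that $\mathsf P(r,\mu)$ holds if $U\ge\mu r$ on the disc $|\zeta-r|\le r/2$.

*Start.* Since $\|B\|\le1$, we have $|g|\le2/E$ on $|\zeta+1|=2$. Outside this circle, Schwarz's lemma gives $|g|\le(2/E)(2/|\zeta+1|)^{k+1}$. Hence $\mathsf P(10,k/10)$ holds.

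*Doubling.* Fix an absolute constant $C_3$ with $C_3\kappa\ge7(\|N\|_{\rm tr}+\kappa)$. Suppose that $\mathsf P(r,\mu)$ holds with $k/10\le\mu\le C_3\kappa$. Put $\theta=c_1(\mu/\kappa)^{1/3}$, where $c_1$ is small; in particular $\theta\le\pi/6$.

The Green function of $\mathbb H_\theta$ with pole $r$ is less than 2 on $|\zeta-r|=r/2$. At $\mathrm iy$, for $0<y\le r$, it equals
$$\frac12\log\Bigl(1+\frac{2ry\sin2\theta}{r^2+y^2}\Bigr)\ge\frac{\theta y}{\pi r}.$$
The minimum principle in $\mathbb H_\theta$, outside the disc, gives
$$U(\mathrm iy)\ge\frac{\mu\theta y}7+\log|D_\theta(\mathrm iy)|\qquad(0<y\le r).$$

Let $r'=re^{-1120/\theta}$. In the right half-plane, $U$ dominates the Poisson integral of its nonnegative boundary values. For $|\zeta-r'|\le r'/2$ and $y\ge r'$, the Poisson kernel is at least $r'/(40y^2)$. By (10),
$$\frac{U(\zeta)}{r'}\ge\frac1{40}\int_{r'}^rU(\mathrm iy)\frac{dy}{y^2}\ge4\mu-C(c_1^3\mu+1)\ge2\mu ,$$
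provided $c_1$ is small and $k$ is large. Thus $\mathsf P(r',2\mu)$ holds.

Repeat until $\mu>C_3\kappa$. The numbers $1/\theta$ decrease geometrically, so the final radius satisfies $r\ge\exp(-C_2(\kappa/k)^{1/3})$.

*End.* The polynomial $F(\zeta)=g(\zeta)\det(I+\zeta N)$ has $F(0)=1$. Both $|\det(I+\zeta N)|$ and the norm of the adjugate of $I+\zeta N$ are at most $e^{|\zeta|\|N\|_{\rm tr}}$. Thus $\log|F|\le\Lambda+r\|N\|_{\rm tr}$ on $|\zeta|=r$. On the arc $|\arg\zeta|\le\frac12$, the property $\mathsf P(r,\mu)$ improves this bound by $\mu r$. Jensen's inequality gives
$$0\le\Lambda+r\|N\|_{\rm tr}-\mu r/7\le\Lambda-r\kappa ,$$
which proves (12).

For the minimizing polynomial, $\|p(M)\mathbf 1\|_\infty\le\kappa E$. If $\kappa/L$ exceeds a suitable constant, (12) gives $\kappa E\le e^{-L}$ with $k=\lceil C\kappa/\log^3(\kappa/L)\rceil$. Otherwise use the normalized characteristic polynomial of $M$, whose degree is $n\le\kappa\le C\Psi$. □

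**Corollary 6.1**
For large $\kappa$ and $0<\varepsilon\le\kappa^{-2}$, we have $K_2(\kappa,\varepsilon)\le C\Psi$.

*Proof*
In (2) we have $H(z)=Bz$ and $u=(I-B)^{-1}\mathbf 1$. Apply Theorem 6.1 with $2L$ in place of $L$, and write $p(s)=1-sq(s)$. The vector $z=q(M)\mathbf 1$ lies in the span of the first $\deg p$ power iterates, and
$$|u-z|=|Np(M)\mathbf 1|\le\varepsilon^2u.$$
Now use (3). □

The same proof covers tensors of any order whose only nonzero entries are the $a_{ij\ldots j}$. This class contains our hard examples and the essentially positive test tensors of [1].

## 7. SHARPNESS FOR TENSORS

We reduce the nonlinear problem to a short sequence of linear systems. Newton and continuation methods for such equations were studied in [17, 18]; the estimate we need is proved here.

Use the normalization (2). Call $(z,t)$ *admissible* if
$$0<z\le u,\qquad H(z)+\mathbf 1\le(1+t)z .$$
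The pair $(\mathbf 1,\kappa)$ is admissible, since $H(\mathbf 1)\le H(u)\le\kappa\mathbf 1$.

Each $H_i$ is a sum of terms $c_\alpha z^\alpha$, with $c_\alpha\ge0$ and $\alpha$ a probability vector. So the Jacobian $B=H'(z)$ is nonnegative and $Bz=H(z)$. By the arithmetic–geometric mean inequality, $H(y)\le By$ for all $y>0$.

**Lemma 7.1**
Let $(z,t)$ be admissible, and put $d=\log(1+t\kappa)$ and $B=H'(z)$. Then $z\ge e^{-d}u$, and there is a vector $y$ with
$$0<y\le u,\qquad By+\mathbf 1\le\Bigl(1+\frac{td}{1+d}\Bigr)y .$$

*Proof*
Let $\chi=\min_iz_i/u_i$, attained at $i$. Then $(1+t)\chi u_i\ge1+\chi(u_i-1)$, so $\chi\ge1/(1+t\kappa)$.

Put $s=\log(u/z)$, so that $0\le s_i\le d$, and let $y=z(1+s)\le u$. Apply the inequality $1+\alpha\cdot s\le s_i+e^{\alpha\cdot s-s_i}$ to each term of $H_i$. This gives
$$By\le sH(z)+e^{-s}H(u)\le(1+t)sz-s+z-e^{-s}\le y+tsz-\mathbf 1 .$$
Finally, $sz\le yd/(1+d)$. □

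**Theorem 7.1**
For every $m\ge2$, large $\kappa$ and $0<\varepsilon\le\kappa^{-2}$, we have $K_m(\kappa,\varepsilon)\le C\Psi\log^2L$.

*Proof*
Write $\tau=t\kappa$. By Lemma 7.1 and (3), it suffices to reach an admissible pair with $\tau<\varepsilon/6$ and with $z$ in the span. We start from $(\mathbf 1,\kappa)$.

*One stage.* Given an admissible pair with $\varepsilon/6\le\tau\le\kappa^2$, set
$$t'=\frac{2d}{1+2d}\,t,\qquad t^+=\frac{3d}{1+3d}\,t,\qquad B'=\frac B{1+t'},\qquad\delta=\varepsilon^4 .$$
Lemma 7.1 shows that $B'$ has spectral radius less than 1 and that
$$\bigl((1+t')I-B\bigr)^{-1}\mathbf 1\le y\le u. \tag{13}$$

Suppose that $p(0)=1$ and $|p(I-B')\mathbf 1|\le\delta\mathbf 1$. For a vector $f$ in the current span, one more evaluation of $G$ puts the quotient $(H(z+hf)-H(z))/h$ in the span. As $h\to0$, this quotient tends to $Bf$, locally uniformly in $f$. Horner's rule, with $h$ small and a final rescaling, therefore produces in $O(\deg p)$ evaluations a vector $z^+$ with
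$$(1-4\delta)\mathbf 1\le\bigl((1+t')I-B\bigr)z^+\le\mathbf 1 .$$
By (13), $\frac{1-4\delta}{1+t'}\mathbf 1\le z^+\le u$. Also
$$\frac{t^+-t'}{1+t'}\ge\frac{\tau d}{2\kappa^2(1+2d)(1+3d)}\ge c\varepsilon^3\ge8\delta .$$
Since $H(z^+)\le Bz^+$, we obtain
$$(1+t^+)z^+-H(z^+)\ge(1-4\delta)(1+8\delta)\mathbf 1\ge\mathbf 1.$$
So $(z^+,t^+)$ is admissible.

*Number of stages.* Each stage lowers $\log\tau$ by at least $1/(1+3d)$. Passing from $\tau\le X$, where $X\ge2$, to $\tau\le1/6$ thus takes $O(\log^2X)$ stages. After that $3\tau^+\le(3\tau)^2$, so $O(\log L)$ further stages suffice.

*Early stages.* While $\tau>\min\{L^7,\kappa\}$, take $p(s)=(1-s)^j$. Here $d\ge1$, and Lemma 7.1 gives
$$B'y\le\Bigl(1-\frac{t}{6d(1+t)}\Bigr)y,\qquad\frac1{2\kappa}\mathbf 1\le y\le\kappa\mathbf 1 .$$
So $j=O\bigl(L(1+1/t)\log\kappa\bigr)$ suffices. There are $O(\log^2\kappa)$ such stages, and their total cost is
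$$O\bigl(L\log^3\kappa+\kappa L^{-6}\log^3\kappa\bigr)=O(L\log^3\kappa+\Psi).$$

*Late stages.* There are $O(\log^2L)$ remaining stages. In each of them $t\le1$, so (13) gives $\mathbf 1^T(I-B')^{-1}\mathbf 1\le2\kappa$. Theorem 6.1 supplies a polynomial of degree $O(\Psi)$.

It remains to absorb the term $L\log^3\kappa$. Put $J=\log(2+\kappa/L)$. By Proposition 3.1 we may assume $\Psi\log^2L\le\kappa$, that is, $\log L\le J^{3/2}$. Then $L\le\kappa$ and $\log\kappa\le J+\log L\le2J^{3/2}$. Hence
$$L\log^3\kappa\le8LJ^{9/2}\le C\kappa/J^3=C\Psi.\qquad\square$$

Proposition 3.1, Theorems 4.1 and 7.1, and Corollary 6.1 together prove (1).

The coefficients in Theorem 7.1 depend on $\lambda_0$, and the difference steps may be very small. That theorem shows that the lower bound cannot be raised much within the span model; it is not offered as a practical algorithm. Whether the factor $\log^2L$ can be removed for $m\ge3$ is left open.
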